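# When Do the Peaks of a Studentized Multivariate CUSUM Curve Mark the Change-points?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multivariate CUSUM curve studentized by a smoothed periodogram of the whole sample. Under changes in the mean this covariance estimator is inconsistent, and we show that the inconsistency removes masking. If the jumps are linearly independent, the curve computed from centred data converges to a piecewise parabola that does not depend on the jumps or on the noise. Its local maxima are exactly the change-points, and none of its local minima is one. We then determine the accuracy of the peaks. For sample size $N$ and frequency bandwidth $h$, directions in which the mean does not move add an error of exact order $N/h^3$ or $N/h^2$, however large the jumps are. We find the limit law for linear processes with $m$-dependent innovations of finite variance. Finally, for Gaussian noise of dimension $d$ proportional to $h$, changes within $Nd/(4h)$ of either end cease to be peaks, and a deterministic correction restores them.

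## 1 Introduction

A change-point in the mean is a time at which the level of a series shifts. When there are several, a large shift can hide a small one. For example, suppose that one of two sensors jumps by two units a third of the way through a record, and the other jumps by one unit at two thirds. The Euclidean norm of the expected CUSUM process then has no extremum at the second change.

We consider $d$-dimensional observations
$$X_i=\mu(i/N)+\varepsilon_i,\qquad 1\le i\le N,$$
where the noise is centred and stationary with long-run covariance matrix $\Sigma$. The points $0=\tau_0<\tau_1<\dots<\tau_{K+1}=1$, with $K\ge1$, are fixed. The function $\mu$ is constant on each $(\tau_j,\tau_{j+1}]$ and jumps by $\delta_j\ne0$ at $\tau_j$, $1\le j\le K$. Its values may depend on $N$. The change-points are $k_j=[N\tau_j]$.

Let $I_N(\omega)=N^{-1}(\sum_i X_ie^{\mathrm i i\omega})(\sum_i X_ie^{\mathrm i i\omega})^*$ be the periodogram, and put
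$$\tilde S_N(k)=\frac1{\sqrt N}\sum_{i\le k}(X_i-\bar X),\qquad \hat\Sigma_N=\frac1n\sum_{l\in J}I_N\Big(\frac{2\pi l}N\Big),\qquad R_N(k)=\frac1n\tilde S_N(k)^T\hat\Sigma_N^{-1}\tilde S_N(k),$$
where $n=|J|$. The *raw version* takes $J=\{|l|\le h\}$. The *centred version* takes $J=\{1\le|l|\le h\}$, which amounts to subtracting $\bar X$ from the data.

Samanta (2024) defines the raw version with $h=o(\sqrt N)$, and estimates a single change-point by its maximizer. Remark 3.3 of that paper asserts that, with several changes, the curve has local extrema at the change-points. Its analysis of bitcoin prices accordingly reads both maxima and minima as changes. The sensor example shows that the assertion fails when $\hat\Sigma_N$ is replaced by $\Sigma$. But $\hat\Sigma_N$ diverges under fixed changes, so we ask: **what do the extrema of the curve that is actually computed estimate, and how accurately?**

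Quadratic CUSUM forms for dependent vectors go back at least to Horváth, Kokoszka and Steinebach (1999). Aue et al. (2009) outline an almost sure $O(\log\log N)$ error bound for the maximizer under one change, treating $\hat\Sigma_N$ as convergent. Brownian argmax limits are classical; see Antoch, Hušková and Veraverbeke (1995) and Bai (1997). It is known that local maxima of a population CUSUM curve are change-points (see Fearnhead and Fryzlewicz, 2022). The converse fails, and the usual remedies are recursive splitting or local windows (Bai, 1997; Fryzlewicz, 2014; Cheng and Chan, 2022). Contamination of the variance estimator is known as a cause of power loss (Vogelsang, 1999). Li (2026) studies scans studentized by a sample covariance in proportional dimension, under the null and local alternatives.

Our limit curve is a projection on a signal subspace. That idea, and the role of linear independence, are familiar from the MUSIC method of Schmidt (1986). To our knowledge, its appearance in the studentized CUSUM, the rates $N/h^3$ and $N/h^2$ with their limit laws, and the dimension threshold are new.

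Section 2 gives the assumptions and auxiliary lemmas. Section 3 treats the shape of the curve, the accuracy of its peaks and growing dimension. Section 4 gives the resulting algorithm and examples, and Section 5 discusses the consequences for the bitcoin analysis.

## 2 Preliminaries

Let $V\subset L^2[0,1]$ be the span of the coordinate functions of $\mu-\int\mu$ in the centred version, and of $\mu$ in the raw version. Let $f=(f_1,\dots,f_r)^T$ be an orthonormal basis of $V$. Then $\mu-\int\mu$, respectively $\mu$, equals $Af$ for a $d\times r$ matrix $A$ of rank $r$. Put
$$p=d-r,\qquad \lambda=\lambda_{\min}(A^T\Sigma^{-1}A).$$
We always assume that $\Sigma$ is positive definite and that the following holds.

**(M)** The space $V$ and its basis $f$ do not depend on $N$, and $h\to\infty$, $h/N\to0$, $h/(N\lambda)\to0$.

For a fixed mean function and fixed noise, (M) says only that $h\to\infty$ and $h/N\to0$. The noise will satisfy one of two conditions.

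**(L)** The dimension and the noise process are fixed, and $\varepsilon_i=\sum_{l\ge0}C_l\xi_{i-l}$ with $\sum\|C_l\|<\infty$. The $\xi_i$ are strictly stationary, $m$-dependent, centred and square integrable.

**(G)** The noise is Gaussian, $d/(2h)\to\gamma\in[0,1)$, and $\|\Sigma^{-1/2}\mathrm{Cov}(\varepsilon_l,\varepsilon_0)\Sigma^{-1/2}\|_{\rm op}\le\nu_l$ for a fixed summable sequence $(\nu_l)_{l\in\mathbb Z}$.

**Definition 2.1.** Let $\psi_t(x)=1\{x\le t\}-t$, and let $\Pi_V$ be the orthogonal projection on $V$. Put
$$q(t)=\|\Pi_V\psi_t\|_{L^2}^2=\Big|\int f\psi_t\Big|^2.$$
We call $\tau_j$ *free* if $\psi_{\tau_j}\in V$, and a *cusp* if $q'(\tau_j-)>0>q'(\tau_j+)$.

Note that $\mu-\int\mu=-\sum_j\delta_j\psi_{\tau_j}$. Hence, in the centred version, $\tau_j$ is free exactly when $\delta_j$ is outside the span of the other jumps.

**Definition 2.2.** An index $k\in\{0,\dots,N\}$ is an *$\eta$-peak* of a curve if it is the smallest maximizer of the curve over $\{k':|k'-k|\le\eta N\}$.

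For vectors or matrices with $N$ rows, write $\langle a,b\rangle=N^{-1}a^Tb$ and $\|a\|=N^{-1/2}\|a\|_{\rm op}$. Let $X$, $\varepsilon$ and $F$ have rows $X_i^T$, $\varepsilon_i^T$ and $f(i/N)^T$. Let $c_k=(1\{i\le k\}-k/N)_{i\le N}$, and let $P$ be the orthogonal projection of $\mathbb R^N$ on the Fourier frequencies in $J$. The letter $C$ denotes constants not depending on $N$.

**Lemma 2.1.** *For every $k$, we have $\|(I-P)c_k\|^2\le1/(2h)$, and the entries of $Pc_k$ are at most $2$ in modulus. Moreover, $h\|(I-P)c_{k_j}\|^2\to\pi^{-2}$.*

*Proof.* For $1\le|l|\le N/2$, the $l$th Fourier coefficient of $c_k$ has modulus
$$\frac{|\sin(\pi lk/N)|}{N|\sin(\pi l/N)|}\le\frac1{2|l|}.$$
This gives the first bound. It also shows that $Pc_k$ differs entrywise by at most $1$ from the Fejér mean of $c_k$, which is bounded by $1$. Finally,
$$\|(I-P)c_k\|^2=\sum_{h<l<N-h}\frac{1-\cos(2\pi lk/N)}{2N^2\sin^2(\pi l/N)}.$$
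For $k=k_j$ the cosine part is $O(h^{-2})$, by summation by parts. The other part is $\cot(\pi h/N)/(\pi N)+O(h^{-2})$, by comparison with an integral. ∎

Each column of $F$ is a fixed combination of the $c_{k_j}$ plus a bounded constant, and the constant is $O(1/N)$ in the centred version. Therefore, uniformly in $k$,
$$\|(I-P)F\|^2=O(1/h),\qquad\langle F,F\rangle=I+O(1/N),\qquad\langle F,c_k\rangle=\int f\psi_{k/N}+O(1/N).\tag{2.1}$$

The next lemma is standard. We include a proof because only two moments are assumed.

**Lemma 2.2.** *Assume (L).*

*(a) For deterministic weights, $\mathbb E|\sum a_i\varepsilon_i|^2\le C\sum a_i^2$. Also $\mathbb E\max_{l\le L}|\varepsilon_1+\dots+\varepsilon_l|^2\le CL$.*

*(b) $n^{-1}\varepsilon^TP\varepsilon\to\Sigma$ in probability.*

*(c) Consider finitely many arrays $a^{(x)}$ of finitely supported weights on $\mathbb Z$, with $\max_i|a_i^{(x)}|\to0$, $\sum_i(a^{(x)}_{i+1}-a^{(x)}_i)^2\to0$ and $\sum_ia_i^{(x)}a_i^{(y)}\to G_{xy}$. Then the sums $\sum_ia_i^{(x)}\varepsilon_i$ converge jointly in law to $N(0,G\otimes\Sigma)$.*

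*(d) The rescaled partial sums converge weakly to a Brownian motion with covariance $\Sigma$.*

*Proof.* For (a), split the innovations into residue classes modulo $m+1$, each of which is an independent sequence. Then apply the inequalities of Doob and Minkowski. We may take $C=4(m+1)^2(\sum\|C_l\|)^2\mathbb E|\xi_0|^2$.

Now truncate the filter, and truncate and recentre the innovations. This gives $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon'$ is bounded and finitely dependent, and $\varepsilon''$ satisfies (a) with an arbitrarily small constant. That constant also bounds $n^{-1}\mathbb E\operatorname{tr}(\varepsilon''^TP\varepsilon'')$, and the long-run covariance of $\varepsilon'$ approaches $\Sigma$. So it suffices to prove (b)–(d) for $\varepsilon'$.

For each fixed lag $l$ we have $P_{i,i+l}\sim n/N$, so the expectation in (b) converges. The covariance of the products at the index pairs $(i,l)$ and $(i',l')$ vanishes unless $(i',l')$ is within a bounded distance of $(i,l)$ or $(l,i)$. Each entry in (b) therefore has variance at most $Cn^{-2}\sum P_{il}^2=C/n$.

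In (c), the covariances converge by the assumptions on the weights. Cumulants of order at least three are $O(\max_{i,x}|a_i^{(x)}|)$ and so tend to zero. Part (d) follows from (c) and the bound $\mathbb E|\varepsilon'_1+\dots+\varepsilon'_l|^4\le Cl^2$. ∎

We next separate the directions in which the mean moves from the others. Put $B_1=\Sigma^{-1}A(A^T\Sigma^{-1}A)^{-1}$, and choose a $d\times p$ matrix $B_2$ with $A^TB_2=0$ and $B_2^T\Sigma B_2=I$. Then
$$A^TB_1=I,\qquad B_1^T\Sigma B_2=0,\qquad\|\Sigma^{1/2}B_1\|_{\rm op}^2=1/\lambda.\tag{2.2}$$

**Lemma 2.3.** *Let $E=\varepsilon B_1$, $U=\sqrt{N/n}\,\varepsilon B_2$ and $M=(F+E,\,U)$. Whenever $\langle M,PM\rangle$ is invertible, so is $\hat\Sigma_N$, and*
$$R_N(k)=T(k)^THT(k),\qquad T(k)=\langle M,c_k\rangle,\qquad H=\langle M,PM\rangle^{-1}.$$

*Proof.* We have $\tilde S_N(k)=\sqrt N\langle X,c_k\rangle$ and $\hat\Sigma_N=(N/n)\langle X,PX\rangle$. In the centred version both are unchanged by subtracting $\int\mu$ from the data. So in either version we may take $X=FA^T+\varepsilon$. The quadratic form is unchanged when $X$ is multiplied on the right by the invertible matrix $(B_1,\sqrt{N/n}\,B_2)$, and this product is $M$. ∎

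The proofs below show that the inverse exists with probability tending to one. We also use two published results.

**Proposition 2.1** (van der Vaart and Wellner, 1996, Theorem 3.2.2). *Suppose that processes on $\mathbb R$ converge in law, uniformly on compact sets, to a continuous process with an almost surely unique maximizer. Then any tight sequence of their maximizers converges in law to that maximizer.*

**Proposition 2.2** (Vershynin, 2012, Corollary 5.35). *With probability at least $1-2e^{-z^2/2}$, the singular values of an $x\times y$ standard Gaussian matrix, $x\ge y$, lie in $[\sqrt x-\sqrt y-z,\ \sqrt x+\sqrt y+z]$.*

## 3 Theoretical results

We begin with the shape of the curve. For a cusp $\tau_j$, fix $\vartheta>0$ and $\eta_0>0$, with $\eta_0$ smaller than every segment length, such that
$$q(t)\le q(\tau_j)-\vartheta|t-\tau_j|\qquad\text{for }|t-\tau_j|\le\eta_0.$$
Let $\hat k_j$ be the smallest maximizer of $R_N$ over $|k/N-\tau_j|\le\eta_0$. Part (c) below shows that, for independent jumps, these points are found without knowing $K$ or the neighbourhoods.

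**Theorem 3.1.** *Assume (M) and (L), and put $e_N=1/h+h/(N\lambda)$.*

*(a) $\max_k|R_N(k)-q(k/N)|=O_P(e_N)$.*

*(b) Every free $\tau_j$ is a cusp, with*
$$q(\tau_j)=\tau_j(1-\tau_j),\qquad q'(\tau_j-)=2(1-\tau_j),\qquad q'(\tau_j+)=-2\tau_j.$$

*(c) In the centred version with linearly independent jumps,*
$$q(t)=t(1-t)-\frac{(t-\tau_j)(\tau_{j+1}-t)}{\tau_{j+1}-\tau_j},\qquad\tau_j\le t\le\tau_{j+1}.\tag{3.1}$$
*If $\eta_N\to0$ and $\eta_N^2/e_N\to\infty$, then, with probability tending to one, the $\eta_N$-peaks of $R_N$ are exactly $\hat k_1,\dots,\hat k_K$. For $1\le j<K$, the minimizer of $R_N$ between $\hat k_j$ and $\hat k_{j+1}$, divided by $N$, converges in probability to*
$$\frac{\tau_j}{1+\tau_j-\tau_{j+1}}\in(\tau_j,\tau_{j+1}).\tag{3.2}$$

*Proof.* (a) By Lemma 2.2(a) and (2.2), we have $\|PE\|^2=O_P(h/(N\lambda))$ and
$$|\langle PF,E\rangle|+\max_k|\langle E,c_k\rangle|=O_P((N\lambda)^{-1/2}),\qquad|\langle PF,U\rangle|+\max_k|\langle U,c_k\rangle|=O_P(h^{-1/2}).$$
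By Lemma 2.2(b), $\langle U,PU\rangle=I+o_P(1)$. Since $(N\lambda)^{-1/2}\le e_N$, relation (2.1) and the Cauchy–Schwarz inequality give
$$\langle M,PM\rangle=\begin{pmatrix}I+O_P(e_N)&O_P(\sqrt{e_N})\\O_P(\sqrt{e_N})&I+o_P(1)\end{pmatrix},\qquad T(k)=\begin{pmatrix}\int f\psi_{k/N}+O_P(e_N)\\O_P(\sqrt{e_N})\end{pmatrix},\tag{3.3}$$
uniformly in $k$. By block inversion, $H$ has the same form as the first matrix. Lemma 2.3 now gives (a).

(b) Put $w=\int f\psi_{\tau_j}$, so that $w^Tf=\Pi_V\psi_{\tau_j}$. Differentiation gives
$$q'(\tau_j\pm)=2w^T\Big(f(\tau_j\pm)-\int f\Big).\tag{3.4}$$
For a free change $w^Tf=\psi_{\tau_j}$, and the three values follow.

(c) Here $V$ consists of all step functions on the given segments with integral zero. So $\Pi_V$ averages $\psi_t$ over each segment. The residual lives on the segment containing $t$, and its squared norm is the fraction in (3.1). This proves (3.1).

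On each segment $q''=2\{(\tau_{j+1}-\tau_j)^{-1}-1\}>0$. On the first and last segments, $q$ is a positive multiple of $t^2$ and of $(1-t)^2$, respectively. On the other segments $q'$ vanishes at (3.2).

By (a) and (b), $|\hat k_j/N-\tau_j|=O_P(e_N)=o_P(\eta_N)$. So, with probability tending to one, $\hat k_j$ is an $\eta_N$-peak. Distinct $\eta_N$-peaks are more than $\eta_NN$ apart, so it is then the only one within $\eta_NN/2$ of $N\tau_j$.

Now let $t=k/N$ be farther than $\eta_N/2$ from all of $\tau_1,\dots,\tau_K$, and put $x=[\eta_NN/2]/N$. If $[t-x,t+x]\subset[0,1]$, strict convexity shows that one of $q(t\pm x)$ exceeds $q(t)$ by at least a constant times $x^2$. If $t$ is within $x$ of an endpoint, the step of length $x$ away from that endpoint gives such a gain. As $x^2/e_N\to\infty$, part (a) excludes all these $k$ simultaneously. The claim about minima follows from (a) and strict convexity. ∎

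**Remark 3.1.** In the centred version, the proof uses only the relations $0\le P\le I$, $P\mathbf 1=0$, $\langle F,PF\rangle=I+O(1/n)$ and Lemma 2.2(b). These also hold for the matrix defining the Bartlett estimator of demeaned data with lag $\ell$, where $n=N/\ell$. So Theorem 3.1 holds for that estimator with $h$ replaced by $N/\ell$.

We next determine the accuracy of the peaks. For a standard two-sided Brownian motion $W$, define
$$Z(\alpha_-,\alpha_+)=\operatorname*{arg\,max}_{x\in\mathbb R}\{W(x)-\alpha_-x^--\alpha_+x^+\},\qquad Z_\tau=Z(1-\tau,\tau).$$

**Theorem 3.2.** *Assume (M) and (L). Let $\tau=\tau_j$ be a cusp, $\alpha_\pm=|q'(\tau\pm)|/2$ and $w=\int f\psi_\tau$. Put*
$$\sigma_N^2=w^T(A^T\Sigma^{-1}A)^{-1}w,\qquad\phi_N=\begin{cases}\dfrac N{4\pi^2h^3}&\text{if }\tau\text{ is free},\\[2ex]\{\tau(1-\tau)-q(\tau)\}\dfrac N{4h^2}&\text{otherwise},\end{cases}$$
*and $s_N=\sigma_N^2+p\,\phi_N$. If $p=0$, assume also that $\liminf\lambda\sigma_N^2>0$, which is automatic for a fixed mean function. Then*
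$$\hat k_j-k_j=O_P(s_N).$$
*If $s_N\to\infty$ and $\sigma_N^2/s_N\to\rho$, then*
$$\frac{\hat k_j-k_j}{s_N}\xrightarrow{D}\Big\{\rho+(1-\rho)\frac{\chi_p^2}p\Big\}Z(\alpha_-,\alpha_+).$$
*The two factors are independent, and the first is read as $1$ when $p=0$.*

*Proof.* **Step 1: the direction in which the data are projected.** Put
$$b=B_1w,\qquad g=c_{k_j}-PFw,\qquad\beta=\|g\|.$$
Then $b^T\Sigma b=\sigma_N^2\le C/\lambda$.

If $\tau$ is free, then $Fw=c_{k_j}+O(1/N)\mathbf 1$, and Lemma 2.1 gives $\beta^2\sim1/(\pi^2h)$. Otherwise (2.1) gives $\beta^2\to\tau(1-\tau)-q(\tau)>0$. In both cases
$$N\beta^2/n^2\sim\phi_N,\qquad\beta^{-2}=O(h).\tag{3.5}$$

Write $\bar w=(w^T,0)^T\in\mathbb R^d$. Since $c_{k_j}=PM\bar w+g-P\varepsilon b$, we have the exact identity
$$v:=HT(k_j)=\bar w+H\{\langle M,g\rangle-\langle M,P\varepsilon b\rangle\}.\tag{3.6}$$
Set
$$x_N=\sigma_N\sqrt{n/N},\qquad y_N=\frac\beta{\sqrt n},\qquad\zeta_N=\frac1{\sqrt N\beta}\sum_ig_iB_2^T\varepsilon_i.$$
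Then $x_N\to0$, $y_N\to0$ and $\zeta_N=O_P(1)$. By (2.1) and (3.5),
$$\langle F,g\rangle=\langle F,c_{k_j}\rangle-\langle F,F\rangle w+\langle F,(I-P)F\rangle w=O(1/h)=O(y_N).$$
The other parts of $\langle M,g\rangle$ are
$$\langle E,g\rangle=O_P\big(\beta(N\lambda)^{-1/2}\big)=o_P(y_N),\qquad\langle U,g\rangle=y_N\zeta_N.$$

We claim that $\langle M,P\varepsilon b\rangle=o_P(x_N)$. The contribution of $F$ is $O_P(\sigma_NN^{-1/2})$. That of $E$ is at most $\|PE\|\,\|P\varepsilon b\|=o_P(1)O_P(x_N)$. That of $U$ equals
$$\sqrt{n/N}\,B_2^T(n^{-1}\varepsilon^TP\varepsilon)\,b,$$
which is $o_P(x_N)$ by Lemma 2.2(b), because $B_2^T\Sigma b=0$. This proves the claim.

By (3.3), $H=I+o_P(1)$. The two blocks of $v$ therefore satisfy
$$v_1=w+O_P(y_N)+o_P(x_N),\qquad v_2=y_N\zeta_N+o_P(x_N+y_N).$$
We deduce that
$$\theta_N:=B_1v_1+\sqrt{N/n}\,B_2v_2=b+\sqrt{\phi_N}\,B_2\zeta_N+o_P(\sqrt{s_N}).\tag{3.7}$$
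For $p\ge1$, this uses $\|B_1\|_{\rm op}=o(\sqrt{N/n})$ and $\sqrt{N/n}\,(x_N+y_N)\sim\sigma_N+\sqrt{\phi_N}$. For $p=0$, it follows from $B_1(v_1-w)=o_P(\lambda^{-1/2})$ and the additional assumption.

**Step 2: the rate.** Let $u$ range over the integers for which $k_j+u$ is in the neighbourhood defining $\hat k_j$. Put
$$\Xi(u)=\varepsilon^T(c_{k_j+u}-c_{k_j}),\qquad D(u)=T(k_j+u)-T(k_j).$$
Let $f_\pm=f(\tau\pm)-N^{-1}\sum_if(i/N)$, the sign being that of $u$. The two blocks of $ND(u)$ are $uf_\pm+B_1^T\Xi(u)$ and $\sqrt{N/n}\,B_2^T\Xi(u)$.

We have $R_N(k_j+u)-R_N(k_j)=2v^TD(u)+D(u)^THD(u)$. Using (3.4), we obtain
$$\begin{aligned}L_N(u)&:=\tfrac N2\{R_N(k_j+u)-R_N(k_j)\}\\&=-\{\alpha_\pm+o_P(1)\}|u|+\theta_N^T\Xi(u)+O_P(1)\Big\{\frac{u^2}N+\frac{|\Xi(u)|^2}{\kappa_N}\Big\},\end{aligned}\tag{3.8}$$
uniformly in $u$. Here $\kappa_N=h$ if $p\ge1$, and $\kappa_N=N\lambda$ if $p=0$. In both cases $\kappa_N\to\infty$, $N/s_N\to\infty$ and $N/s_N=O(\kappa_N^3)$.

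Lemma 2.2(a) gives $\mathbb E\max_{|u|\le x}|\Xi(u)|^2\le Cx$ for all $x>0$. Summing over dyadic ranges of $|u|$,
$$\mathbb E\max_{|u|\ge x}\frac{|\Xi(u)|^2}{u^2}\le\frac Cx,\qquad\mathbb E\max_{|u|\ge s_N}\frac{|\Xi(u)|^2}{|u|}\le C\log\frac N{s_N}=o(\kappa_N).\tag{3.9}$$

Let $\hat u=\hat k_j-k_j$. Then $L_N(\hat u)\ge0$, and $\hat u=o_P(N)$ by Theorem 3.1(a). Fix $L\ge1$. On the event $|\hat u|\ge Ls_N$, divide (3.8) by $|\hat u|$ and use the second bound in (3.9). This gives
$$\min(\alpha_-,\alpha_+)\le|\theta_N|\max_{|u|\ge Ls_N}\frac{|\Xi(u)|}{|u|}+o_P(1).$$
By (3.7), $|\theta_N|=O_P(\sqrt{s_N})$. The first bound in (3.9) now shows that $\limsup_N\mathbb P(|\hat u|\ge Ls_N)\to0$ as $L\to\infty$.

**Step 3: the limit law.** Let $s_N\to\infty$. It suffices to consider subsequences along which the bounded quantities $B_2$ and $b/\sqrt{s_N}$ converge.

The entries of $g$ are bounded, by Lemma 2.1. Since $P$ commutes with cyclic differencing, the squared differences of $g$ have a bounded sum. Also $N\beta^2\to\infty$. Hence the weights $g_i/(\sqrt N\beta)$, extended by zero, satisfy the conditions of Lemma 2.2(c).

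For bounded $x$, the variable $s_N^{-1/2}\Xi([s_Nx])$ is a sum of $O(s_N)$ consecutive noise terms with weights $\pm s_N^{-1/2}$, up to a uniform error $O_P(\sqrt{s_N/N})$. The inner product of these weights with the previous ones is $O(\sqrt{s_N/(N\beta^2)})$. By (3.5),
$$\frac{s_N}{N\beta^2}=O\Big(\frac h{N\lambda}+\frac1{h^2}\Big)\to0.$$
By Lemma 2.2(c) and (d), $\zeta_N$ and $s_N^{-1/2}\Xi([s_N\,\cdot\,])$ converge jointly. The limits are a standard Gaussian vector in $\mathbb R^p$ and an independent two-sided Brownian motion with covariance $\Sigma$.

Since $b^T\Sigma B_2=0$, relation (3.7) shows that $\theta_N^T\Sigma\theta_N/s_N$ converges in law to $\Lambda=\rho+(1-\rho)\chi_p^2/p$. By (3.8),
$$L_N([s_Nx])/s_N\xrightarrow{D}\sqrt\Lambda\,W(x)-\alpha_-x^--\alpha_+x^+$$
uniformly on compact sets, with $W$ independent of $\Lambda$. By Brownian scaling, the unique maximizer of the limit has the law of $\Lambda Z(\alpha_-,\alpha_+)$. Step 2 and Proposition 2.1 complete the proof. ∎

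**Remark 3.2.** For a free change in the centred version, $b^T\delta_i=-1\{i=j\}$ and $\Sigma b$ lies in the span of the jumps. So $1/\sigma_N$ is the distance, in the metric $\Sigma^{-1}$, from $\delta_j$ to the span of the other jumps. For one change, or for jumps orthogonal in this metric, $\sigma_N^2$ is the classical scale $1/(\delta_j^T\Sigma^{-1}\delta_j)$. The term $p\phi_N$ is unchanged when the signal is multiplied by any constant.

**Corollary 3.1.** *Assume (L), with a fixed mean function, $h\to\infty$ and $h/N\to0$.*

*(a) Consider the centred version with $K<d$ linearly independent jumps. Then $\hat k_j-k_j=O_P(1)$ if and only if $N=O(h^3)$. If $h=o(N^{1/3})$, then*
$$\frac{4\pi^2h^3}N(\hat k_j-k_j)\xrightarrow{D}\chi^2_{d-K}\,Z_{\tau_j}.$$

*(b) Consider the raw version with $d\ge2$, one change at $\tau$, and mean zero before the change. If $h=o(\sqrt N)$, the global maximizer $\hat k$ of $R_N$ satisfies*
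$$\frac{h^2}N(\hat k-k_1)\xrightarrow{D}\frac{(1-\tau)^2}{4\tau}\,\chi^2_{d-1}\,Z_\tau.$$

*Proof.* In both cases $\sigma_N$ is constant. Part (a) follows from Theorems 3.1(b) and 3.2. For the necessity of $N=O(h^3)$, pass to a subsequence with $N/h^3\to\infty$ and note that the limit has no atom at zero.

In (b), $f=1_{(\tau,1]}/\sqrt{1-\tau}$ and $q(t)=(t\wedge\tau-t\tau)^2/(1-\tau)$. The unique maximum of $q$ is at $\tau$, so $\hat k=\hat k_1$ with probability tending to one. Further, $\tau(1-\tau)-q(\tau)=\tau(1-\tau)^2>0$ and $(\alpha_-,\alpha_+)=\tau\,(1-\tau,\tau)$. So $\tau$ is not free, and $Z(\alpha_-,\alpha_+)$ has the law of $\tau^{-2}Z_\tau$. Now apply Theorem 3.2. ∎

Part (b) has the mean structure and the bandwidth range of Samanta (2024). With equal periodogram weights and $d\ge2$, the error of that estimator thus diverges for every bandwidth allowed there. At $h=N^{1/4}$, the choice in its simulations, the exact order is $N^{1/2}$. Removing the single ordinate $I_N(0)$ reduces this to $N^{1/4}$.

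In fixed dimension, the $p$ noise directions affect only the accuracy of the peaks. When their number is comparable to $h$, they change the curve itself.

**Theorem 3.3.** *Assume (M) and (G). Then*
$$\max_k|R_N(k)-q_\gamma(k/N)|\xrightarrow{P}0,\qquad q_\gamma(t)=(1-\gamma)q(t)+\gamma t(1-t).$$
*A free $\tau$ is a strict local maximum of $q_\gamma$ if $\min(\tau,1-\tau)>\gamma/2$. If $\min(\tau,1-\tau)<\gamma/2$, then $q_\gamma$ is strictly monotone near $\tau$.*

*In the centred version with one change at $\tau$, the global maximizer satisfies $\hat k/N\to\tau$ in probability if and only if*
$$\gamma\le2\min(\tau,1-\tau).$$

*Proof.* By linear invariance we may take $\Sigma=I$.

**Step 1: coupling with white noise.** Let $\Phi$ be $2\pi$ times the spectral density matrix of the noise. Then
$$\|\Phi(\omega)\|_{\rm op}\le\sum_l\nu_l,\qquad\|\Phi(\omega)^{1/2}-I\|_{\rm op}\le\|\Phi(\omega)-I\|_{\rm op}\le\sum_l\nu_l|e^{\mathrm il\omega}-1|.$$
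We may realize $\varepsilon$ by applying the real two-sided filter with transfer function $\Phi^{1/2}$ to independent $N(0,I)$ vectors $\varepsilon_i^0$.

Take Euclidean unit vectors $z\in\mathbb R^d$ and $a$ in the range of $P$, and extend $a$ by zero. Since $a_i^2\le P_{ii}=n/N$, we have $\sum_i(a_{i+1}-a_i)^2\le(2\pi h/N)^2+2n/N\to0$. Parseval's identity, the Cauchy–Schwarz inequality and dominated convergence give
$$\operatorname{Var}\{a^T(\varepsilon-\varepsilon^0)z\}\le C\sum_l\nu_l\sum_i(a_{i+l}-a_i)^2\to0,$$
uniformly in $a$ and $z$. Apply the Gaussian tail bound on $1/4$-nets of the two unit spheres, which involve at most $9^{n+d}$ pairs. It follows that $\|P(\varepsilon-\varepsilon^0)\|_{\rm op}=o_P(\sqrt n)$.

Also $\mathbb E\|PE\|^2\le Cn/(N\lambda)\to0$. With $M^0=(F,\sqrt{N/n}\,\varepsilon^0B_2)$, we therefore have $\|PM-PM^0\|=o_P(1)$.

Choose a basis of the range of $P$, orthonormal for $\langle\cdot,\cdot\rangle$, whose first $r$ vectors span the columns of $PF$. In this basis
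$$PM^0=\begin{pmatrix}F_0&G_1\\0&G_2\end{pmatrix},$$
where $F_0^TF_0\to I$ and the entries of $G_1,G_2$ are independent $N(0,1/n)$. By Proposition 2.2, both $G_1$ and $G_2$ have norm $O_P(1)$, and the least singular value of $G_2$ is at least $1-\sqrt\gamma-o_P(1)$. Hence the least singular values of $PM^0$ and $PM$ are bounded away from zero in probability. So $\|H\|_{\rm op}=O_P(1)$, and the projections $\Pi$ and $\Pi^0$ on the column spaces of $PM$ and $PM^0$ differ by $o_P(1)$ in operator norm.

**Step 2: the high frequencies.** Put $Y(k)=\langle(E,U),(I-P)c_k\rangle$. This is a centred Gaussian process with $Y(0)=0$. By Lemma 2.1,
$$\mathbb E|Y(k)-Y(l)|^2\le C\Big(\frac r{N\lambda}+\frac pn\Big)\|(I-P)(c_k-c_l)\|^2\le C\min\Big(\frac{|k-l|}N,\frac1h\Big).$$
For a centred Gaussian vector, the fourth moment of the norm is at most three times the squared second moment. So $\mathbb E|Y(k)-Y(l)|^4\le Ch^{-1/2}(|k-l|/N)^{3/2}$. Dyadic chaining gives
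$$\big(\mathbb E\max_k|Y(k)|^4\big)^{1/4}\le Ch^{-1/8}\sum_{i\ge0}2^{-i/8}\to0.$$
Also $\langle F,(I-P)c_k\rangle\to0$ uniformly. Hence, uniformly in $k$,
$$\sqrt{R_N(k)}=|H^{1/2}\langle PM,c_k\rangle|+o_P(1)=\|\Pi c_k\|+o_P(1)=\|\Pi^0c_k\|+o_P(1).$$

**Step 3: the limit.** Let $\Pi_1$ be the projection on the columns of $PF$. The column space of $G_2$ is a uniformly distributed $p$-dimensional subspace of $\mathbb R^{n-r}$. Therefore, for each $k$,
$$\|\Pi^0c_k\|^2\overset{D}{=}\|\Pi_1c_k\|^2+\mathcal B\,\{\|Pc_k\|^2-\|\Pi_1c_k\|^2\},$$
where $\mathcal B\sim\mathrm{Beta}(p/2,(n-r-p)/2)$, read as zero if $p=0$. We have $\mathcal B\to\gamma$ in probability.

For $k=[Nt]$, Lemma 2.1 and (2.1) give $\|Pc_k\|^2\to t(1-t)$ and $\|\Pi_1c_k\|^2\to q(t)$. This proves pointwise convergence. The convergence is uniform because $\|\Pi^0(c_k-c_l)\|^2\le|k-l|/N$.

**Step 4: the threshold.** At a free $\tau$, Theorem 3.1(b), whose proof is deterministic, gives
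$$q_\gamma'(\tau-)=2(1-\tau)-\gamma,\qquad q_\gamma'(\tau+)=\gamma-2\tau.$$
This proves the local assertions.

For one change we may suppose $\tau\le1/2$, by symmetry. By (3.1), $q_\gamma$ increases strictly on $[0,\tau]$. On $[\tau,1]$ its slope runs linearly from $\gamma-2\tau$ to $-\gamma$. The unique maximizer is thus $\tau$ if $\gamma\le2\tau$, and otherwise it is
$$\tau+(1-\tau)\frac{\gamma-2\tau}{2(\gamma-\tau)}>\tau.$$
By uniform convergence, $\hat k/N$ tends to this maximizer in probability. ∎

## 4 Algorithm and examples

Once the hypothesis of no change has been rejected, the theorems suggest the following procedure.

1. Compute $R_N$ in the centred version.
2. Form $R_N^*(k)=R_N(k)-\dfrac dn\cdot\dfrac kN\Big(1-\dfrac kN\Big)$.
3. Report all $\eta$-peaks of $R_N^*$.

It needs one matrix inversion, no recursion and no threshold on the height of a peak.

Under (L), the correction changes the curve by $O(1/h)$ and the expansion (3.8) by $O(|u|/h)$. So Theorems 3.1 and 3.2 hold for $R_N^*$ as well. For fixed linearly independent jumps, the choices $h=[N^{2/5}]$ and $\eta=1/\log N$ recover $K$ with probability tending to one, and every change-point with error $O_P(1)$.

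Under (G), $R_N^*$ converges uniformly to $(1-\gamma)q$. For independent jumps and any sufficiently small fixed $\eta$, the proof of Theorem 3.1(c) then gives exactly $K$ peaks, each consistent for its $\tau_j$. This holds for every $\gamma<1$.

In the first two examples, $\tau_1=1/3$, $\tau_2=2/3$ and $g_j(t)=t\wedge\tau_j-t\tau_j$. We use the centred version.

**Example 4.1 (inconsistency is needed).** Take $\Sigma=I_2$, $\delta_1=(2a,0)^T$ and $\delta_2=(0,a)^T$, with $a\neq0$ fixed. By (3.1), the limit of $R_N$ has two peaks of equal height $2/9$, separated by a minimum of height $1/6$.

With a consistent estimator of $\Sigma$, the limit curve is instead proportional to $4g_1^2+g_2^2$. Its derivative on $(1/3,2/3)$ is $(10t-8)/9<0$, and it decreases on $(2/3,1)$ as well. The second change is lost.

The same happens to $R_N$ itself if $1/N\ll a^2\ll h/N$, because then $\hat\Sigma_N\to\Sigma$. So the last condition of (M) cannot be dropped.

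**Example 4.2 (independence cannot be dropped).** Take $d=1$ and jumps $2$ and $1$. Then $q$ is proportional to $(2g_1+g_2)^2$, which decreases strictly on $[1/3,1]$. So the assertion that every change-point gives a local extremum is false for the limit curve in general.

**Example 4.3 (size of the constants).** For $N=8000$, $h=9$ and $\tau=1/5$, the coefficient of $\chi^2_{d-1}Z_\tau$ in the error is about $0.28$ in Corollary 3.1(a), and about $79$ in Corollary 3.1(b). These are evaluations of the limit formulas, not simulations. They suggest that at this sample size the cubic term matters only for large jumps, while the zero frequency can matter for moderate ones.

## 5 Application

We have not reanalysed the bitcoin data of Samanta (2024), and price levels need not follow a model with stationary noise. Within that model, however, the results bear on the reading of its curve in two ways.

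First, local minima should not be reported as change-points without other evidence. For centred data with independent jumps, there is one between each pair of consecutive changes, at the point (3.2), where the mean does not move.

Second, the data consist of five series observed on about $1250$ days. The rule $h=N^{1/4}$ would give $d/(4h)\approx0.2$. Taken as a rough guide, Theorem 3.3 warns that free changes in the first or last fifth of the record may then fail to give peaks, whatever their size.

## 6 Conclusion

The full-sample covariance estimator absorbs the mean shifts and thereby puts them on a common scale. Every free change-point becomes a peak whose height and slopes depend only on its position (Theorem 3.1). The directions in which the mean does not move add an error of order $N/h^3$ at free changes and $N/h^2$ at other cusps (Theorem 3.2). When these directions are numerous, they hide the changes near the ends of the sample unless the curve is corrected (Theorem 3.3).

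We have kept the number and relative positions of the changes fixed, and our guarantee of complete recovery requires $K\le d$. In growing dimension we have assumed Gaussian noise and proved consistency only. The limit law of the peaks in that regime, and the case of a growing number of changes, remain open.
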